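# Limits of Frame-Based Priority Scheduling in Instantaneous-Interference-Limited CR Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cognitive radio uplink with $N$ secondary users, Poisson arrivals, and finite-variance rates that are independent across users and i.i.d. over slots. The scheduler of Ewaisha and Tepedelenlioğlu fixes a priority list for each busy period. We ask how much load any such scheduler can carry with finite average delay, even if it knows the statistics and a user may pass its turn after seeing its own channel. For ON/OFF channels we find the exact worst-case fraction of the capacity region for every $N$. It is $8/9$ for two users and decreases to about $0.7702$. For arbitrary non-identical fading and arbitrary airtime shares, we construct one list that gives every user a fraction $\Gamma\approx0.7059$ of its rate under CDF-based scheduling. This constant, previously known for identical users with equal shares, is the best possible uniformly in $N$. For the whole capacity region the construction guarantees $3/5$, improving on the known $1/2$. The exact worst case for the whole region lies between $3/5$ and $\Gamma$ and remains open.

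## I. Introduction

A secondary user (SU) in a cognitive radio (CR) network must keep its interference at the primary user (PU) below a limit. Its rate therefore fluctuates with both its own link and its link to the PU. The load that the network can carry depends on how well the scheduler uses these fluctuations.

Ewaisha and Tepedelenlioğlu [1] propose the DOIC algorithm for this network. It sorts the SUs at the start of each frame and keeps that priority list until all buffers are empty. The restriction to such lists is taken from Li and Neely [2], who treat the multiclass M/G/1 queue. There, all work-conserving orders have the same stability region. Under observed fading they do not. We measure how far any algorithm built on these frames can be improved, allowing an SU with a poor channel to pass the slot down the list.

Several related models have been studied. The capacity region for ON/OFF channels is due to Tassiulas and Ephremides [3]. Static priorities in interference graphs are treated in [4]. Ordered access with thresholds is known as switched diversity, and the examples in [5] suggest that one order loses little. CDF-based scheduling [6] is a standard way to obtain multiuser diversity with prescribed airtime shares.

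The closest results are prophet inequalities, which compare sequential selection with selection after all values are seen. In any fixed order, every agent can be given $1/2$ of its expected value under any offline rule [7], [8]. For identically distributed agents with equal targets, Halpern, Manohara and Psomas [9] obtain the sharp constant $\Gamma\approx0.7059$. When the order can be chosen, the sum of the values admits the constant $0.745$ [10], sharpened to $0.7454\ldots$ in [11]. This gives each agent the same guarantee if the order is *random*. We show that frames cannot make use of a random order. For one deterministic order and non-identical agents, we know of no earlier general guarantee above $1/2$.

The contributions are as follows. All assume the independent-fading model of Section II.

i) A frame-based policy has finite delay only if a single list can carry the load (Lemma 1).

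ii) An additive test, with one number per SU, suffices for such a list to exist (Theorem 1).

iii) For ON/OFF channels, we determine the worst-case fraction of capacity for every $N$ (Theorem 2).

iv) The constant $\Gamma$ extends to non-identical SUs with unequal shares, measured against CDF-based scheduling (Theorem 3).

v) One list always carries $3/5$ of any point of the capacity region (Theorem 4).

Section II gives the model and Section III the problem. Section IV presents the algorithm and its guarantees, Section V gives numerical examples, and Section VI concludes. Proofs are in the appendices.

## II. Network Model

### A. Channel and Interference Model

There are $N\ge2$ SUs, and at most one transmits in a slot. As in [1], SU $i$ has direct gain $\gamma_i(t)$ and interference gain $g_i(t)$. At its largest admissible power it can send

$$R_i(t)=T_{\rm s}B_{\rm w}\log\big(1+\gamma_i(t)\min\{I_{\rm inst}/g_i(t),P_{\max}\}\big)$$

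packets in slot $t$. Data are divisible, as in the rate approximation of [1]. The rates are independent across SUs and i.i.d. over slots, with positive means and finite variances. Any such laws can be realized by suitable gains.

Write $R_i=\rho_i(U_i)$, where $\rho_i$ is nonincreasing and $U_i$ is uniform on $[0,1]$, using independent randomization at atoms. Thus small $U_i$ means a good channel. Define the concave function

$$F_i(q)=\int_0^{\min(q,1)}\rho_i(v)\,dv,\qquad q\ge0 .$$

### B. Queuing Model

SU $i$ receives $A_i(t)$ packets in slot $t$. The arrivals are independent Poisson variables with means $\lambda_i>0$, independent of the channels. Let $\tau(t)$ be the selected SU, if any, and put $S_i(t)=R_i(t)\mathbf 1\{\tau(t)=i\}$. Buffers start empty and evolve as

$$Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t).$$

Our impossibility results also hold if the selected SU sends fewer packets.

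The average delay $\bar W_i$ is the upper limit, as $T\to\infty$, of the expected total waiting time of SU $i$'s packets arriving by time $T$, divided by their expected number. A policy *supports* $\lambda$ if every $\bar W_i$ is finite.

### C. Frame-Based Policy

A *busy period* is a maximal run of slots with $Q(t)\ne0$. A *frame-based policy* holds a list $\pi$, that is, a permutation of the SUs, which stays fixed during each busy period. The list may be chosen at random and may depend on all earlier observations.

### D. Transmission Process

In each slot, the channel is offered to $\pi(1),\pi(2),\ldots$ until an SU accepts. The decision of $\pi(k)$ may use the current rates of $\pi(1),\ldots,\pi(k)$, together with randomness independent of the current rates. We call such a selection a *$\pi$-rule*. The policy may change its $\pi$-rule in every slot, using the whole past and all queue lengths.

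DOIC is the special case in which every backlogged SU accepts.

## III. Problem Statement

The capacity region $\Lambda$ consists of the vectors $r\ge0$ such that $r_i\le\mathbb E[R_i\mathbf 1\{\tau=i\}]$ for all $i$, for some selection $\tau$ that sees all current rates. Define $\Lambda_\pi$ in the same way using only $\pi$-rules, and put

$$\mathcal L=\bigcup_\pi\Lambda_\pi .$$

Each $\Lambda_\pi$ is convex, because rules may be randomized. The union need not be convex.

Suppose a $\pi$-rule reaches position $k$ with probability $s_k$ and then accepts with conditional probability $q_k$. Reaching that position is independent of $R_{\pi(k)}$, so it is best to accept exactly when $U_{\pi(k)}\le q_k$. Hence $r\in\Lambda_\pi$ if and only if there are $q_1,\ldots,q_N\in[0,1]$ with

$$r_{\pi(k)}\le s_kF_{\pi(k)}(q_k),\qquad s_1=1,\quad s_{k+1}=s_k(1-q_k). \tag{1}$$

In particular, $\mathcal L$ is compact and downward closed.

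The problem is to find the largest $\alpha$ for which $\alpha\Lambda\subseteq\mathcal L$ holds in every system of a given class.

We also use CDF-based scheduling [6] as a benchmark. Given shares $a_i>0$ that sum to one, it selects the SU maximizing $(1-U_i)^{1/a_i}$. SU $i$ then receives a fraction $a_i$ of the slots and the rate

$$c_i(a)=\int_0^1\rho_i(q)(1-q)^{1/a_i-1}\,dq . \tag{2}$$

For identical SUs and equal shares, $c(a)$ is the symmetric point on the boundary of $\Lambda$.

## IV. Proposed List Algorithm and Its Limits

### A. Keeping the Delay Finite

**Lemma 1.**

(a) *If $\lambda\notin\mathcal L$, no frame-based policy supports $\lambda$. Almost surely, some busy period never ends and the total backlog grows linearly.*

(b) *If $\lambda_i<r_i$ for all $i$ and $r\in\mathcal L$, a frame-based policy supports $\lambda$. If instead $r\in\Lambda$, an unrestricted policy supports $\lambda$.*

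*Proof.* See Appendix A.

A list is replaced only after it has emptied every buffer. It therefore cannot leave a deficit for a later list to repair.

### B. Algorithm

Fix target rates $r_i>0$. If the slot reaches SU $i$ with probability $s$, the least fraction of all slots that it must take to meet its target is

$$D_i(s)=s\cdot\min\{q\in[0,1]:sF_i(q)\ge r_i\}.$$

Set $D_i(s)=\infty$ if there is no such $q$. Define

$$\nu_i=\int_0^1\frac{ds}{D_i(s)},\qquad m_i=\frac1{1+\nu_i}.$$

These numbers depend only on SU $i$'s own fading law and target.

**Moving-Knife List (MKL) Algorithm:**

1. Start with $s=1$ and an empty list.
2. Among the unlisted SUs, find $j$ minimizing $D_j(s)/m_j$. If the minimum is infinite, declare failure.
3. Append $j$ to the list, give it the threshold $q_j=D_j(s)/s$, and replace $s$ by $s-D_j(s)$.
4. Repeat Steps 2 and 3 until every SU is listed.
5. In each slot, select the first listed SU with $U_j\le q_j$.

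Once the weights are known, building the list takes $O(N^2)$ evaluations of the functions $D_i$.

**Theorem 1.** *If every $\nu_i>0$ and $\sum_i m_i\le1$, then MKL succeeds and $r\in\mathcal L$.*

*Proof.* See Appendix B.

The procedure adapts the moving knife of Dubins and Spanier [12], with the probability of an unused slot as the cake. Connected divisions with unequal entitlements need not exist in general [13]. The proof uses two features of our setting: $D_i$ is monotone, and an SU's consumption is determined at the moment it is reached.

### C. Performance Limits

A channel is *ON/OFF* if $R_i=b_i$ with probability $p_i$ and $R_i=0$ otherwise. Define

$$\frac1{\alpha_N}=\sup_{u>0}\Big(1+\frac1u\Big)\Big(1-\Big(1+\frac uN\Big)^{-N}\Big).$$

Then $\alpha_2=8/9$, and $\alpha_N$ decreases to $\big[\sup_{u>0}(1+1/u)(1-e^{-u})\big]^{-1}\approx0.7702$.

**Theorem 2.** *For $N$ independent ON/OFF channels, $\alpha_N\Lambda\subseteq\mathcal L$. For $r\in\Lambda$, a list that carries $\alpha_Nr$ is obtained by sorting $r_i(1-p_i)/(b_ip_i)$ in decreasing order. For every $\alpha>\alpha_N$, there are $N$ identical ON/OFF channels and $r\in\Lambda$ with $\alpha r\notin\mathcal L$.*

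*Proof.* See Appendix C.

For general fading we use the constant of [9], defined by

$$\frac1\Gamma=\sup_{y,M>0}f(y,M),\qquad f(y,M)=\Big(1-\frac{Me^{-y}}{y+M}\Big)\Big(1+\frac{1-e^{-M}}y\Big).$$

Its numerical value is reported there as $0.70591\ldots$.

**Theorem 3.** *For every $N\ge2$, all independent fading laws and all shares $a$, MKL succeeds with targets $\Gamma c(a)$. For every $\alpha>\Gamma$, there is a system of sufficiently many identical SUs, with three rate levels and equal shares, in which $\alpha c(a)\notin\mathcal L$.*

*Proof.* See Appendix D.

The first statement is new. The example in the second is essentially that of [9], and we verify it for completeness.

**Theorem 4.** *For every $N\ge2$ and all independent fading laws, $\frac35\Lambda\subseteq\mathcal L$.*

*Proof.* See Appendix E.

Lemma 1 turns these theorems into statements about delay. Every load strictly below the stated guarantees is supported by one fixed list. For $\alpha_N<\alpha<1$ in Theorem 2, or $\Gamma<\alpha<1$ in Theorem 3, the examples have finite delay under an unrestricted policy and infinite delay under every frame-based policy. No choice of control parameter, virtual queues or power allocation removes this gap.

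Freezing the list accounts for a definite part of the loss. A list redrawn in every slot attains the convex hull of $\mathcal L$. For ON/OFF channels this hull is all of $\Lambda$, since every weighted sum of rates is maximized by a list. For general fading it contains $0.7454\,\Lambda$, by applying [11, Theorem 1] to every weighted sum.

The examples also apply under the regularity assumptions of [1]. Add to each rate an independent variable uniform on $[\epsilon,2\epsilon]$. The rates then have densities and bounded reciprocals. Each $\rho_i$ rises by at most $2\epsilon$, so every region grows by at most $2\epsilon$ in each coordinate. Since $\mathcal L$ is closed, an excluded point stays excluded for small $\epsilon$.

## V. Numerical Examples

The values below come from the formulas above, without simulation.

| $N$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\alpha_N$ | 0.889 | 0.850 | 0.819 | 0.795 | 0.770 |

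For comparison, a list without passing chooses an SU before seeing any current rate, so it requires $\sum_i\lambda_i/\mathbb ER_i\le1$. For identical ON/OFF channels with $p\to0$, this is only a fraction $1/N$ of capacity.

Next take two SUs with $b_i=1$, $p_i=1/2$ and equal arrival rates. The capacity limit is $3/8$ per SU, while the limit for lists is $1/3$. At targets $1/3$ we have $m_1=m_2=1/2$, so Theorem 1 is tight here.

At $\lambda_1=\lambda_2=0.35$, selecting uniformly among the ON channels keeps each mean backlog below $17$ packets, by (3) below. Every frame-based policy has infinite delay at this load.

## VI. Conclusion

Under independent fading, priority lists fixed over busy periods cannot in general carry the whole capacity region. We found their exact worst-case guarantee for ON/OFF channels, and their exact guarantee against CDF-based scheduling for arbitrary fading.

For the whole capacity region under arbitrary fading, we proved only that the worst-case fraction lies in $[3/5,\Gamma]$. We conjecture that it equals $\Gamma$. Our positive results give finite delay; they do not claim minimum delay or prescribed delay bounds.

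## Appendix A: Proof of Lemma 1

(a) Each $\Lambda_\pi$ is compact, convex and downward closed, and there are finitely many lists. By separation, there are $\delta>0$ and vectors $w^\pi\in[0,1]^N$, each with largest entry $1$, such that

$$w^\pi\cdot\lambda\ge w^\pi\cdot r+\delta\qquad\text{for all }r\in\Lambda_\pi .$$

Let $\pi_t$ be the list in slot $t$, and put $Z(t)=w^{\pi_t}\cdot(A(t)-S(t))$. Given the past, the mean of $S(t)$ lies in $\Lambda_{\pi_t}$. Thus $Z(t)$ has conditional mean at least $\delta$. Its conditional variance is at most $\sigma^2=\mathbb E(\sum_iA_i+\sum_iR_i)^2$.

Suppose a busy period starts in slot $T$ with list $\pi$. Let $M_n$ be the sum of $Z(T),\ldots,Z(T+n-1)$, each centered at its conditional mean. If those $n$ slots belong to the busy period, then

$$w^\pi\cdot Q(T+n)\ge w^\pi\cdot Q(T)+\delta n+M_n .$$

Take $K=2\sigma^2/\delta$. The Hájek–Rényi–Chow martingale inequality [14] gives, conditionally on the past at $T$,

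$$\Pr\{|M_n|\ge K+\delta n\text{ for some }n\ge1\}\le\sum_{n\ge1}\frac{\sigma^2}{(K+\delta n)^2}\le\frac12 .$$

So if every $Q_i(T)\ge K$, the busy period is infinite with probability at least $1/2$.

Whenever $Q(t)=0$, every SU receives at least $K$ packets in that slot with a fixed probability $\epsilon_0>0$. Each empty slot is therefore the last one with conditional probability at least $\epsilon_0/2$. Almost surely there are finitely many empty slots, and the list is eventually constant.

The martingale strong law now gives $\liminf_t\sum_iQ_i(t)/t\ge\delta$. By Fatou's lemma, the expected total backlog also grows linearly. The expected waiting time of the packets arriving by time $T$ is then $\Omega(T^2)$, while their expected number is $O(T)$. Hence some $\bar W_i$ is infinite.

(b) Use a rule that attains $r$ in every slot, regardless of the queues. Then $S_i(t)$ is i.i.d. with mean at least $r_i$. Squaring the queue recursion gives

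$$Q_i(t+1)^2\le Q_i(t)^2+A_i(t)^2+S_i(t)^2+2Q_i(t)(A_i(t)-S_i(t)).$$

Taking expectations and summing over slots yields

$$\frac1T\sum_{t<T}\mathbb EQ_i(t)\le\frac{\mathbb EA_i^2+\mathbb ES_i^2}{2(r_i-\lambda_i)} . \tag{3}$$

Little's law for this stable single queue gives $\bar W_i<\infty$. If $r\in\Lambda_\pi$, the rule can be a $\pi$-rule, and the policy is frame-based. ∎

## Appendix B: Proof of Theorem 1

Put $G_i=F_i/r_i$. Let $\phi_i(g)=\min\{q:G_i(q)\ge g\}$, with $\phi_i(g)=\infty$ for $g>G_i(1)$. This function is convex and nondecreasing, and $\phi_i(0)=0$. Hence $\phi_i(g)/g$ is nondecreasing, so $D_i(s)=s\phi_i(1/s)$ is nonincreasing.

For later use, substituting $g=1/s$ and writing $1/\phi_i(g)=\int_{\phi_i(g)}^\infty q^{-2}dq$ gives

$$\nu_i=\int_1^\infty\frac{dg}{g\,\phi_i(g)}=\int_0^\infty\frac{\log^+G_i(q)}{q^2}\,dq . \tag{4}$$

Every SU that MKL lists meets its target, by (1). Suppose MKL fails at level $s_*$, and let $p$ be an unlisted SU. Then $s_*<r_p/F_p(1)$, and $D_p(s)=\infty$ for all $s<r_p/F_p(1)$. At least one SU has been listed, since otherwise $\nu_p=0$.

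Let $s_j$ be the level at which SU $j$ was listed. The intervals $I_j=(s_j-D_j(s_j),s_j]$ partition $(s_*,1]$. For $s\in I_j$, monotonicity and the choice of $j$ give

$$\frac1{D_p(s)}\le\frac1{D_p(s_j)}\le\frac{m_j}{m_pD_j(s_j)} .$$

The left side vanishes just above $s_*$, so the overall inequality is strict on part of the last interval. Integrating,

$$\nu_p<\sum_{j\text{ listed}}\frac{m_j}{m_p}\le\frac{1-m_p}{m_p}=\nu_p ,$$

a contradiction. ∎

## Appendix C: Proof of Theorem 2

Rescale each coordinate so that $b_i=1$. Number the SUs in list order. A vector $v\ge0$ belongs to the region of this list if and only if

$$\frac{v_k}{p_k}+\sum_{j<k}v_j\le1\qquad\text{for all }k . \tag{5}$$

For necessity, position $k$ is reached with probability at most $1-\sum_{j<k}v_j$. For sufficiency, let each SU accept only when ON, with the probability that gives it exactly its target. Condition (5) has the form of single-machine scheduling with delivery times, and the order below is Jackson's rule [15].

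Let $r\in\Lambda$. Put $\theta_i=r_i(1-p_i)/p_i$, order the SUs so that $\theta_1\ge\cdots\ge\theta_N$, and write $\ell_k=\sum_{j\le k}r_j$. By (5), it suffices to show that $\theta_k+\ell_k\le1/\alpha_N$ for every $k$.

The first $k$ SUs can be served only when one of them is ON, so

$$\ell_k\le1-\prod_{j\le k}(1-p_j).$$

If $\theta_k=0$, the claim follows from $\ell_k\le1\le1/\alpha_N$. Otherwise put $u=\ell_k/\theta_k$. Then

$$\sum_{j\le k}\frac{p_j}{1-p_j}=\sum_{j\le k}\frac{r_j}{\theta_j}\le u .$$

The arithmetic–geometric mean inequality, with $N-k$ additional factors equal to one, gives

$$\prod_{j\le k}\frac1{1-p_j}=\prod_{j\le k}\Big(1+\frac{p_j}{1-p_j}\Big)\le\Big(1+\frac uN\Big)^N .$$

Therefore

$$\theta_k+\ell_k=\Big(1+\frac1u\Big)\ell_k\le\Big(1+\frac1u\Big)\Big(1-\Big(1+\frac uN\Big)^{-N}\Big)\le\frac1{\alpha_N}.$$

For the converse, fix $u>0$ and take $p_i=u/(N+u)$. Selecting uniformly among the ON channels gives each SU the rate $r_i=\ell/N$, where $\ell=1-(1+u/N)^{-N}$. In any list, condition (5) for the last SU and the vector $\alpha r$ reads $\alpha\ell(1+1/u)\le1$. If $\alpha>\alpha_N$, this fails for some $u$. ∎

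## Appendix D: Proof of Theorem 3

We use the following result.

**Lemma 2** ([9, Lemma 5.2]). *Let $H:[0,\infty)\to[0,\infty]$ be convex and nondecreasing, with $H(0)=0$ and $H(g)=\infty$ for all large $g$. If $\int_1^\infty dg/(gH(g))\le1$, then $\int_0^\infty e^{-H(g)}dg\le1/\Gamma$.*

Take $r_i=\Gamma c_i(a)$ and $n_i=1/a_i-1>0$. The function $H=n_i\phi_i$ has the required form. By (2),

$$\int_0^\infty e^{-H(g)}dg=\int_0^1e^{-n_iq}\,dG_i(q)>\int_0^1(1-q)^{n_i}\,dG_i(q)=\frac1\Gamma .$$

Lemma 2 and (4) imply $\nu_i/n_i>1$. Thus $m_i<1/(1+n_i)=a_i$ for every $i$, and Theorem 1 applies.

For the converse, let $\alpha>\Gamma$. Choose $y,M>0$ and a number $v$ with $1<v<\alpha f(y,M)$. Put

$$\xi=1-\frac{Me^{-y}}{y+M},\qquad\zeta=\frac\xi y .$$

For large $N$, give every SU the quantile function

$$\rho(q)=\xi N^2\,\mathbf 1\{q\le N^{-2}\}+\zeta N\,\mathbf 1\{q\le M/N\}.$$

With equal shares, (2) tends to $\xi+\zeta(1-e^{-M})=f(y,M)$. It therefore suffices to show that $(v,\ldots,v)\notin\mathcal L$ for large $N$.

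Suppose (1) holds for this vector. Since $F(q)\le\xi+\zeta\min(Nq,M)$, we have

$$s_k-s_{k+1}=s_kq_k\ge\frac{v-\xi s_k}{\zeta N},\qquad s_N\ge\frac v{\xi+\zeta M}.$$

The first inequality gives $v-\xi s_{k+1}\ge(1+y/N)(v-\xi s_k)$. Combining the two,

$$(v-\xi)\Big(1+\frac yN\Big)^{N-1}\le v-\xi s_N\le\frac{vM}{y+M}=v(1-\xi)e^y .$$

This is impossible for large $N$, because $v>1$ implies $v-\xi>v(1-\xi)$. ∎

## Appendix E: Proof of Theorem 4

For an unrestricted rule, let $x_i(q)=\Pr\{\tau=i\mid U_i=q\}$. We assign a price $K(x_i)$ to each SU, show that the prices sum to at most one, and then show that $m_i\le K(x_i)$.

Put $z_1=3/4$ and $\beta=z_1-z_1^2/2=15/32$. The function

$$h(z)=\frac z{z_1}e^{z_1-z}$$

is increasing and concave from $[0,z_1]$ onto $[0,1]$. Hence $C=h^{-1}/\beta$ is increasing and convex, with $C(0)=0$. Substituting $x=h(z)$ gives

$$\int_0^1\frac{C(x)}x\,dx=\frac1\beta\int_0^{z_1}(1-z)\,dz=1 . \tag{6}$$

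For a nonincreasing function $x:(0,1)\to[0,1]$, define

$$J(x)=\int_0^1C(x(q))\,dq,\qquad K(x)=\int_0^1\frac{C((1-q)x(q))}{1-q}\,dq .$$

Given weights $w\ge0$, rank the pairs $(i,q)$ by larger $w_i\rho_i(q)$, breaking ties by smaller $i$ and then by smaller $q$. The *max-weight rule* selects the SU whose pair $(i,U_i)$ ranks highest. Its functions $x_i$ are nonincreasing.

The next lemma plays the role of Border's feasibility inequalities [16].

**Lemma 3.** *For any finite mixture of max-weight rules, $\sum_iK(x_i)\le1$.*

*Proof.* The functional $K$ is convex, so it suffices to treat one max-weight rule. Let $Y=(1-U_\tau)x_\tau(U_\tau)$. Given the winning pair, $Y$ is the probability that the winning pair of an independent slot ranks lower.

Winning pairs of independent slots are almost surely distinct. By symmetry among $n+1$ slots, $\mathbb EY^n=1/(n+1)$ for every $n$. Thus $Y$ is uniform on $[0,1]$. Conditioning on $(\tau,U_\tau)$ and using (6),

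$$\sum_iK(x_i)=\mathbb E\,\frac{C(Y)}Y=1 .\qquad∎$$

**Lemma 4.** *For every nonincreasing $x:(0,1)\to[0,1]$, we have $K(x)\ge J(x)/(1+J(x))$.*

*Proof.* Fix $q$ with $x(q)>0$. Put $z=h^{-1}(x(q))$, and define $d\ge0$ by $z-d=h^{-1}((1-q)x(q))$. Then $(z-d)e^d=(1-q)z$. Using $de^d\ge e^d-1$ and $z\le3/4$,

$$qz=de^d-z(e^d-1)\ge\frac{e^d-1}4\ge\frac{e^{d/2}-1}2 .$$

Since $\beta<1/2$, it follows that $e^{d/2}\le1+qC(x(q))$.

Let $j(q)=\int_0^qC(x(v))\,dv$. Monotonicity gives $j(q)\ge qC(x(q))$. Therefore, for almost every $q$,

$$\frac{C((1-q)x(q))}{1-q}=C(x(q))e^{-d}\ge\frac{j'(q)}{(1+j(q))^2}.$$

This also holds where $x(q)=0$. Integrating over $q$ proves the lemma. ∎

**Lemma 5.** *Let $x:(0,1)\to[0,1]$ be nonincreasing, and suppose SU $i$ has target $r_i=\frac35\int_0^1\rho_i(q)x(q)\,dq>0$. Then $\nu_i\ge1/J(x)$.*

*Proof.* Since $\rho_i$ is nonincreasing, there is a measure $\eta$ on $(0,1]$ with

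$$G_i(q)=\int\min(q,p)\,\eta(dp).$$

Put $X(p)=\int_0^px(q)\,dq$, so that $0<X(p)\le p$. By the choice of target, $\int X\,d\eta=\int x\,dG_i=5/3$. Hence $\omega(dp)=\frac35X(p)\eta(dp)$ is a probability measure. Jensen's inequality gives

$$\log G_i(q)\ge\log\frac53+\int\log\frac{\min(q,p)}{X(p)}\,\omega(dp).$$

Put $q_0=\beta J(x)>0$, and integrate against the probability density $q_0/q^2$ on $[q_0,\infty)$. The logarithm inside is bounded below there, so the integrals may be exchanged. By (4),

$$q_0\nu_i\ge\log\frac53+\inf_pI(p),\qquad I(p)=\int_{q_0}^\infty\log\frac{\min(q,p)}{X(p)}\,\frac{q_0\,dq}{q^2}. \tag{7}$$

If $p\le q_0$, then $I(p)=\log(p/X(p))\ge0$.

If $p>q_0$, put $z=q_0/p<1$ and $\bar x=X(p)/p$. Direct integration gives

$$I(p)=\log\frac{ze^{1-z}}{\bar x}.$$

Convexity of $C$ gives $C(\bar x)\le J(x)/p=z/\beta$, and so $\bar x\le h(\min(z,z_1))$. For $z\le z_1$, the definition of $h$ yields $I(p)\ge\log(z_1e^{1-z_1})$. For $z>z_1$, the same bound holds because $\bar x\le1$ and $ze^{1-z}$ increases on $[0,1]$.

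In all cases, $I(p)\ge\log\frac34+\frac14$. Thus (7) gives

$$q_0\nu_i\ge\log\frac54+\frac14>0.473>\frac{15}{32}=\beta .$$

Since $q_0=\beta J(x)$, the lemma follows. ∎

Now let $v$ be the rate vector of a finite mixture of max-weight rules, and take targets $r=\frac35v$. Any SU with $v_i=0$ can be placed last and ignored. For the others, Lemmas 5 and 4 give $\nu_i>0$ and

$$m_i=\frac1{1+\nu_i}\le\frac{J(x_i)}{1+J(x_i)}\le K(x_i).$$

Lemma 3 gives $\sum_im_i\le1$, so $\frac35v\in\mathcal L$ by Theorem 1.

Finally, for each $w\ge0$, the max-weight rule maximizes $w\cdot v$ over $\Lambda$. By separation, every point of $\Lambda$ is dominated by a limit of rate vectors of finite mixtures of these rules. Since $\mathcal L$ is closed and downward closed, $\frac35\Lambda\subseteq\mathcal L$. ∎
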